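\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\renewcommand{\S}{\mathbb S}
\newcommand{\de}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\DF}{\Delta_{\mathrm{FP}}}
\newcommand{\DA}{\Delta_{\mathrm A}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\mathbf 1}

\title{The Franz--Parisi Barrier and the Activated Relaxation Time\\ of Spherical Spin Glasses}
\author{Claude}
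\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study the time that stationary Langevin dynamics needs to decorrelate in the shattered phase of a spherical mixed $p$-spin glass. Under a unimodality condition on the mixture, we show that its exponential rate lies between the Franz--Parisi barrier and a second, explicit barrier. The two coincide under a concavity condition, which holds throughout the shattered phase for an open set of mixtures. In that case the relaxation time obeys an Arrhenius law whose activation free energy is exactly the Franz--Parisi barrier. Near a nondegenerate dynamical transition of a non-pure mixture, the two bounds agree to leading order and the rate is an explicit multiple of $(\beta-\beta_d)^{3/2}$. For pure models we show that this last law fails.
\end{abstract}

\section{Introduction and main results}

Between the dynamical and the static transition of a mean-field glass, equilibrium dynamics is expected to stay trapped for a time exponential in the dimension. The standard static description of the trap is the Franz--Parisi potential \cite{FP95}. Auffinger, El Alaoui and Sellke \cite{AES25} proved that a generic discontinuous breaking of replica symmetry makes this potential non-monotone, and observed that the resulting bottleneck slows the dynamics down exponentially. A bottleneck only gives a lower bound on the time scale. It does not say whether the dynamics can cross at the nominal price, or whether higher barriers wait among the exponentially many states on the other side. We prove an upper bound on the relaxation time and give conditions under which it matches the Franz--Parisi barrier.

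Let $\S$ be the unit sphere of $\R^N$ and $\mu_0$ its uniform measure. Fix a polynomial mixture $\xi_0(x)=\sum_{k\ge2}\gamma_k^2x^k$ of degree at least $3$ and an inverse temperature $\beta$, and write $\xi=\beta^2\xi_0$. With i.i.d.\ standard Gaussian couplings, set
\[
H(x)=\beta\sqrt N\sum_k\gamma_k\sum_{i_1,\dots,i_k}\mathsf g_{i_1,\dots,i_k}x_{i_1}\cdots x_{i_k},
\qquad \de\mu=Z_N^{-1}e^{H}\de\mu_0 ,
\]
so that $\E H(x)H(y)=N\xi(\ip xy)$. Let $(\sigma_t)_{t\ge0}$ be the diffusion on $\S$ with generator $N^{-1}(\Delta_{\S}+\nabla H\cdot\nabla)$, started from $\sigma_0\sim\mu$. This is the usual Langevin dynamics on the sphere of radius $\sqrt N$, rescaled in space. The dynamical and static thresholds \cite{CHS93,Tal06} are
\[
\beta_d^2=\inf_{0<x<1}\frac{x}{(1-x)\xi_0'(x)},\qquad
\beta_c^2=\inf_{0<x<1}\frac{-\log(1-x)-x}{\xi_0(x)} .
\]
We call $(\beta_d,\beta_c)$ the shattered phase. It is nonempty whenever $\beta_d^2\xi_0''(0)<1$, and in it $\xi''(0)<1$.

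\begin{definition}
The mixture is \textbf{regular} at $\beta$ if $\{x\in[0,1]:(1-x)^2\xi''(x)\ge1\}$ is an interval $[b_-,b_+]$.
\end{definition}

Pure models and the mixtures $x^p+ax^{p+1}$ are regular throughout the shattered phase, by log-concavity. So are the mixtures $x^2+ax^p$, by Descartes' rule of signs. For a regular mixture in the shattered phase, the function
\[
g(x)=\frac{x}{1-x}-\xi'(x)
\]
increases, then decreases, then increases. It has exactly two zeros $q_-<q_+$ in $(0,1)$, and $0<b_-<q_-<b_+<q_+$.

With $\sigma\sim\mu$, the Franz--Parisi potential is
\[
F(\rho)=\lim_{\eps\downarrow0}\lim_{N\to\infty}\frac1N\E\log\int\one\{|\ip x\sigma-\rho|\le\eps\}\,e^{H(x)}\mu_0(\de x).
\]
We will see that it has a strict local maximum at $q_+$, of height $\Phi:=F(q_+)<F(0)$. We compare it with an explicit function. Put
\[
\psi(x)=\min\{1-x,\ \xi''(x)^{-1/2}\}.
\]
The map $u\mapsto u-\psi(u)^2\xi'(u)$ is an increasing bijection of $[0,1]$, since $\psi$ decreases and $\psi^2\xi''\le1$. Define $u(\rho)$ and the \emph{accessible potential} $A$ by
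\begin{equation}\label{eq:A}
u-\psi(u)^2\xi'(u)=\rho^2,\qquad
A(\rho)=\Phi-\int_\rho^{q_+}\Big(\xi'(r)-\frac{r}{\psi(u(r))}\Big)\de r,\qquad 0\le\rho\le q_+ .
\end{equation}

\begin{definition}
Let $\rho_0$ be the largest $\rho<q_+$ with $F(\rho)=\Phi$. The \textbf{Franz--Parisi barrier} and the \textbf{accessible barrier} are
\[
\DF=\Phi-\min_{[\rho_0,q_+]}F,\qquad \DA=\Phi-\min_{[0,q_+]}A .
\]
\end{definition}

Our main result locates the decay of the equilibrium correlation between these two barriers.

\begin{theorem}\label{thm:main}
Let $\beta_d<\beta<\beta_c$ and let the mixture be regular at $\beta$. Then $0<\DF\le\DA$. For any times $t_N\to\infty$, in probability over the disorder and the dynamics,
\[
\ip{\sigma_0}{\sigma_{t_N}}\longrightarrow
\begin{cases}
q_+&\text{if }\ \limsup N^{-1}\log t_N<\DF,\\
0&\text{if }\ \liminf N^{-1}\log t_N>\DA .
\end{cases}
\]
\end{theorem}

When $\DF=\DA$, the correlation therefore drops from $q_+$ to $0$ at time $e^{N\DF+o(N)}$, with no intermediate plateau on the exponential scale.

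\begin{theorem}\label{thm:exact}
\emph{(i)} In the setting of Theorem~\ref{thm:main}, let $\rho_*$ minimize $A$ on $[0,q_+]$. If $\psi$ is concave on $[u(\rho_*),1]$, then $\DF=\DA$.

\emph{(ii)} For some degree, there is a nonempty open set of mixtures of that degree such that $\beta_d<\beta_c$ and, for every $\beta\in(\beta_d,\beta_c)$, the mixture is regular and $\DF=\DA$.
\end{theorem}

Near the dynamical transition, no concavity is needed to get the leading order. Suppose that $\beta_d<\beta_c$ and that the mixture is regular for all $\beta>\beta_d$ close to $\beta_d$. The infimum defining $\beta_d$ is then attained at a unique $q\in(0,1)$. Let
\[
\lambda=\tfrac12(1-q)^3\beta_d^2\xi_0'''(q)
\]
be the exponent parameter of mode-coupling theory. One always has $\frac12\le\lambda\le1$, and $\lambda=\frac12$ exactly for pure models.

\begin{theorem}\label{thm:critical}
Under these assumptions suppose also that $\lambda<1$, and let $\delta=\beta^2/\beta_d^2-1\downarrow0$.

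\emph{(i)} If the mixture is not pure, then $\DA-\DF=O(\delta^{5/2})$ and
\[
\DA=\frac{(q\delta)^{3/2}}{3\sqrt{1-\lambda}}\Big(1+\sqrt{\frac{\lambda}{2\lambda-1}}\Big)+O(\delta^2).
\]
If in addition $3\xi_0'''(q)^2<2\xi_0''(q)\xi_0''''(q)$, then $\DF=\DA$ for all small $\delta$.

\emph{(ii)} If $\xi_0(x)=x^p$ with $p\ge3$, then $c\,\delta^{5/4}\le\DF\le\DA\le C\delta$ for constants $c,C>0$.
\end{theorem}

Part (i) gives the sharp asymptotics of the rate for the $3+4$ model, for example. Its last condition holds for $\xi_0=x^3+\frac12x^{11}$ (Remark~\ref{rem:example}).

\begin{remark}
We do not determine the exact rate when $\DF<\DA$. In particular, the critical exponent of the pure models is only confined to $[1,5/4]$. Our results concern decorrelation from equilibrium. They do not give the worst-case mixing time or the spectral gap.
\end{remark}

Earlier rigorous results on these time scales in spherical glasses are mainly statements of slowness. Exponentially small spectral gaps were obtained in \cite{BJ18,GJ19,BJ24,AES25}; see also \cite{Bad26}, and \cite{KW26} for Ising spins. El Alaoui, Montanari and Sellke \cite{AMS25} proved that the correlation has an exponentially long plateau for pure models with large $p$, with an unspecified rate. Dembo and Subag \cite{DS25} identified the plateau $q_+$ on bounded time intervals. An exact rate is known for spiked matrix models \cite{GGY26}, which have only two wells. In physics, the potential was analyzed in \cite{FP95,BFP97} and activated paths in \cite{RBC21,Riz21}; the ergodic time is explicitly left open in \cite{Riz21}. To our knowledge, no matching upper bound was previously available in the shattered phase of any fixed spherical mixture.

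The proof has three parts. Section~\ref{sec:path} builds a random path out of a typical cluster, whose points are spread over sets of free energy $A(\rho)$. It combines the two-phase optimization algorithms of \cite{Sub21,AMS21,Sel24} with the noise injection of stochastic localization samplers \cite{AMS22,HMP24}, and is analyzed by Gaussian conditioning as in \cite{Bol14}. Section~\ref{sec:slow} uses these paths as a flow in the sense of \cite{Sin92}, with a congestion bound localized to the level sets of a slowly varying observable. This shows that the dynamics leaves its cluster by time $e^{N\DA+o(N)}$. Finally, we show that any plateau of the correlation, at any time scale, satisfies the cavity equation $g=0$ on average. Hence leaving the cluster implies complete decorrelation.

\section{Technical preliminaries}

Until the end of Section~\ref{sec:proof} we assume the hypotheses of Theorem~\ref{thm:main}. We write $H'$ for the Euclidean gradient and $\nabla$ for the spherical one. Vectors and tensors carry the Euclidean norm, and $\cE(f)=\int|\nabla f|^2\de\mu$. An event is \emph{overwhelming} if its complement has probability at most $e^{-cN}$ for large $N$. For every $\eps>0$, the event $|N^{-1}\log Z_N-\xi(1)/2|\le\eps$ is overwhelming because $\beta<\beta_c$. So is the standard bound
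\begin{equation}\label{eq:lip}
\sup_{|x|\le2}\big(|H'(x)|+\|H''(x)\|_{\rm op}\big)\le C_0N .
\end{equation}

\paragraph{The planted model and contiguity}
In the planted model $\sigma\sim\mu_0$ and $H=\tilde H+N\xi(\ip\cdot\sigma)$, where $\tilde H$ is an independent copy of the original Hamiltonian. The likelihood ratio of $(H,\sigma)$ with respect to the original model is $Z_N/\E Z_N$. Hence an event that is overwhelming in the planted model is overwhelming in the original one \cite[Lemma 3.5]{AMS25}, \cite[Section 2]{AES25}. The event may also involve independent auxiliary randomness. Unless stated otherwise, $\P$ and $\E$ refer to the original model.

We also use side information. For $s\ge0$ and an independent $W\sim\mathcal N(0,I/N)$, let
\[
Y_s=N(s\sigma+\sqrt sW),\qquad H_s=H+\ip{Y_s}\cdot,\qquad \de\omega_s=e^{H_s}\de\mu_0,\qquad \xi_s(x)=\xi(x)+sx .
\]
In the planted model $H_s=\tilde H_s+N\xi_s(\ip\cdot\sigma)$, where $\tilde H_s$ has mixture $\xi_s$ and is independent of $\sigma$.

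\paragraph{The Franz--Parisi potential}
Call $\phi:[\rho^2,1]\to[0,1]$ admissible if it is concave, nonincreasing, and equal to $1-x$ near $1$. Define
\[
\mathcal P_{s,\rho}(\phi)=\xi_s(\rho)+\frac12\Big[\xi_s'(\rho^2)\phi(\rho^2)+\log(1-\rho^2)+\int_{\rho^2}^1\Big(\xi''\phi+\frac1\phi-\frac1{1-x}\Big)\de x\Big],
\]
and let $F_s(\rho)$ be its infimum over admissible $\phi$, with $F_s(\pm1)=-\infty$.

\begin{lemma}\label{lem:FP}
The function $F_s$ is continuous on $(-1,1)$, and $F_0=F$. For every nondegenerate closed interval $I\subseteq[-1,1]$ and $\eps>0$, the event
\[
\Big|\frac1N\log\omega_s\{x:\ip x\sigma\in I\}-\max_IF_s\Big|\le\eps
\]
is overwhelming. For $\rho\in[0,1)$,
\[
F_s(-\rho)\le F_s(\rho)\le B_s(\rho):=\tfrac12\big[\xi_s(1)+\xi_s(\rho)+\rho+\log(1-\rho)\big].
\]
\end{lemma}

\begin{proof}
This is the computation of \cite[Section 3]{AMS25}. In the planted model, $H_s$ on the band $\ip x\sigma=\rho$ is the sum of $N\xi_s(\rho)$, a Gaussian constant of variance $O(N)$, and a spherical spin glass with mixture $y\mapsto\xi_s(\rho^2+(1-\rho^2)y)-\xi_s(\rho^2)$. The band has volume exponent $\frac12\log(1-\rho^2)$. The Crisanti--Sommers formula \cite{Tal06,Che13} gives the total $F_s(\rho)$, after the substitution $x=\rho^2+(1-\rho^2)y$. Gaussian concentration and contiguity make the estimate overwhelming. The Lipschitz bound \eqref{eq:lip} gives continuity and extends the estimate to intervals. For the last claim use $\xi_s(-\rho)\le\xi_s(\rho)$ and take $\phi=\min\{1-\rho,1-x\}$.
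\end{proof}

Since $\beta<\beta_c$, we have $B_0(\rho)<F(0)=\xi(1)/2$ for $\rho>0$. Therefore
\begin{equation}\label{eq:RS}
\E\int\ip\sigma y^2\mu(\de y)\to0 .
\end{equation}
In particular $\ip v\sigma\to0$ in probability for any bounded $v$ that is independent of $\sigma$ given $H$.

Note that $B_s'=(s-g)/2$. Let $q_s\ge q_+$ solve $g(q_s)=s$, and put $\Phi_s=B_s(q_s)$. Fix $\underline q\in(0,q_-)$ so close to $q_-$ that $B_0<B_0(q_+)$ on $[\underline q,q_+)$. Then
\begin{equation}\label{eq:max}
\max_{[\underline q,1)}B_s=\Phi_s\quad\text{for all }s\ge0,\ \text{ and the maximum is attained only at }q_s .
\end{equation}

\paragraph{The accessible potential}
Our path is indexed by $u\in[0,1)$. Let $s=s(u)$ equal $0$ for $u\le q_+$ and $g(u)$ for $u\ge q_+$. Define $\rho=\rho(u)\ge0$ by $\rho^2=u-\psi(u)^2\xi_s'(u)$, and set
\begin{equation}\label{eq:a}
a(u)=\mathcal P_{s,\rho}\big(\psi(\cdot\vee u)\big)=\xi_s(\rho)+\psi(u)\xi_s'(u)+\frac12\log(1-u)+\frac12\int_u^1\Big(\xi''\psi+\frac1\psi-\frac1{1-x}\Big)\de x .
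\end{equation}

\begin{lemma}\label{lem:A}
We have $a(u)\le F_s(\rho)$, with equality if $\psi$ is concave on $[u,1]$. For $u\ge q_+$ we have $\rho=u=q_s$ and $a(u)=F_s(q_s)=\Phi_s$. For $u\le q_+$ we have $a(u)=A(\rho)$.
\end{lemma}

\begin{proof}
Let $\phi_*=\psi(\cdot\vee u)$, let $\phi$ be admissible, and put $f=\phi-\phi_*$. By convexity,
\[
2\mathcal P_{s,\rho}(\phi)-2\mathcal P_{s,\rho}(\phi_*)\ge\xi_s'(\rho^2)f(\rho^2)+\int_{\rho^2}^1(\xi''-\phi_*^{-2})f\,\de x .
\]
On $[u,1]$ the integrand is nonnegative, because $\xi''-\psi^{-2}$ is nonzero only where $\psi=1-x$, and there both factors are nonpositive. On $[\rho^2,u]$, the function $v(x)=\xi_s'(x)-(x-\rho^2)/\psi(u)^2$ decreases to $v(u)=0$. The remaining terms therefore equal $-\int v\,\de f\ge0$. If $\psi$ is concave on $[u,1]$, then $\phi_*$ is admissible and equality holds.

For $u\ge q_+$ we have $\psi=1-x$ on $[u,1]$, and the claims follow by substitution. For $u\le q_+$, differentiating \eqref{eq:a} gives $a'(u)=(\xi'(\rho)-\rho/\psi(u))\rho'(u)$, and $a(q_+)=\Phi$.
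\end{proof}

Thus $\Phi=\Phi_0$, and the configurational entropy $\Sigma:=\xi(1)/2-\Phi$ is positive. Since $A\le F$ on $[0,q_+]$ and $F<\Phi$ on $[\underline q,q_+)$, we also get $0<\DF\le\DA$.

\section{A path out of the cluster}\label{sec:path}

\begin{proposition}\label{prop:path}
Let $u_\circ\in\{0,q_+\}$ and $\eps,\eta>0$. There are numbers $u_1>\dots>u_J=u_\circ$ independent of $N$, random points $X_j\in\S$, and overwhelming events $\cG_j$ with the following properties, where $s_j=s(u_j)$.
\begin{enumerate}
\item[(a)] For all $\varphi\ge0$, $\ \E[\varphi(X_j)\one_{\cG_j}\mid H,\sigma,W]\le e^{-N(a(u_j)-\eps)}\int\varphi\,\de\omega_{s_j}$.
\item[(b)] With probability tending to $1$, the quantities $|X_1-\sigma|$, $|X_{j+1}-X_j|$ and $|\ip{X_J}\sigma-\rho(u_\circ)|$ are all at most $\eta$.
\item[(c)] If $u_\circ=0$, there is $X^\circ\in\S$, independent of $\sigma$ given $H$, with $\P(|X^\circ-X_J|\le\eta)\to1$.
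\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: the iteration.} Fix $s,\rho$ and a sequence $\rho^2=r_0<r_1<\dots<r_n=\bar r<1$. For $0\le k<n$ put
\[
e_k=r_{k+1}-r_k,\quad d_k=\xi_s'(r_k)-\xi_s'(r_{k-1}),\quad c_k=\min\{1-r_k,\sqrt{e_k/d_k}\},\quad \alpha_k=e_k/c_k^2-d_k\ge0 ,
\]
with the convention $d_0=\xi_s'(r_0)$. Let $W_k\sim\mathcal N(0,I/N)$ be independent. Start from $x_0=\rho\sigma$ and iterate
\begin{equation}\label{eq:iter}
x_{k+1}=x_k+c_kP_k\Big(\frac{H_s'(x_k)-H_s'(x_{k-1})}N+\sqrt{\alpha_k}\,W_k\Big).
\end{equation}
Here $H_s'(x_{-1})=0$, and $P_k$ projects onto the orthogonal complement of $E_k={\rm span}(\sigma,x_1,\dots,x_k)$. Finally draw $X$ uniformly from the cap $\{x\in\S:\ip x{x_n}\ge\sqrt{\bar r}\,|x_n|\}$, whose $\mu_0$-measure is $(1-\bar r)^{N/2}e^{o(N)}$.

We analyze \eqref{eq:iter} in the planted model. The projection removes the gradient of the planted term, and that term equals $N\xi_s(\rho)$ at every $x_k$. Let $\mathcal F_0$ be generated by $\sigma$. For $k\ge1$, let $\mathcal F_k$ be generated by $\sigma$, by $W_0,\dots,W_{k-1}$, and by the values of $\tilde H_s$ and $\tilde H_s'$ on $E_{k-1}$. Then $x_k$ is $\mathcal F_k$-measurable. By induction and rotation invariance, the part of $\tilde H_s$ of degree at least two in the coordinates of $E_{k-1}^\perp$ keeps its original law given $\mathcal F_k$.

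Since $x_k-x_{k-1}\perp E_{k-1}$, this has two consequences given $\mathcal F_k$.
\begin{itemize}
\item The vector $N^{-1}P_k(\tilde H_s'(x_k)-\tilde H_s'(x_{k-1}))$ is centered Gaussian, with covariance
$(\xi_s'(|x_k|^2)-\xi_s'(|x_{k-1}|^2))P_k/N$. For $k=0$ this holds with the convention above.
\item The remainder $\tilde H_s(x_k)-\tilde H_s(x_{k-1})-\ip{\tilde H_s'(x_{k-1})}{x_k-x_{k-1}}$ is centered Gaussian with variance $O(N)$.
\end{itemize}
In particular $x_{k+1}-x_k$ is an isotropic Gaussian vector in $E_k^\perp$, so it is nearly orthogonal to any bounded $\mathcal F_k$-measurable vector. Likewise $X-x_n$ is, up to a negligible error, isotropic in $x_n^\perp$. By induction, each of the following holds up to any fixed error on an overwhelming event:
\begin{gather*}
|x_{k+1}-x_k|^2\simeq e_k,\qquad |X-x_k|^2\simeq1-r_k,\qquad \ip X\sigma\simeq\rho,\\
\ip{W_k}{X-x_k}\simeq c_k\sqrt{\alpha_k},\qquad N^{-1}H_s(x_n)\simeq\xi_s(\rho)+\textstyle\sum_kc_kd_k .
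\end{gather*}
By contiguity the same is true in the original model. Let $\cG$ be the event that these estimates and \eqref{eq:lip} hold, and that $|W|,|W_k|\le2$.

\emph{Step 2: the density of $X$.} For $x\in\S$ let
\[
\Lambda(x)=\exp\Big(N\sum_k\Big[\sqrt{\alpha_k}\ip{W_k}{x-x_k}-\frac{\alpha_k}2|x-x_k|^2\Big]\Big).
\]
Since $x_k$ does not depend on $W_k,W_{k+1},\dots$, we have $\E[\Lambda(x)\mid H,\sigma,W]=1$. If $\alpha_k>0$ then $c_k=1-r_k$, so $N^{-1}\log\Lambda(X)\simeq\frac12\sum c_k\alpha_k$ on $\cG$. Moreover
\[
c_kd_k+\tfrac12c_k\alpha_k=\ell(r_k,d_k,e_k),\qquad \ell(r,d,e):=\inf_{0<c\le1-r}\tfrac12(cd+e/c).
\]
Also $H_s(X)\ge H_s(x_n)-CN\sqrt{1-\bar r}$ on $\cG$, where $C$ is bounded for bounded $s$. These estimates bound $\one_{\cG}$ by a deterministic multiple of $\Lambda(X)e^{H_s(X)}$. Integrating first over $X$ and then over the $W_k$ gives, for a small enough tolerance in $\cG$,
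\begin{equation}\label{eq:dens}
\E[\varphi(X)\one_{\cG}\mid H,\sigma,W]\le e^{-N(V-\eps/2)}\int\varphi\,\de\omega_s,
\end{equation}
where
\[
V=\xi_s(\rho)+\sum_k\ell(r_k,d_k,e_k)+\tfrac12\log(1-\bar r)-C\sqrt{1-\bar r}.
\]

\emph{Step 3: the choice of the sequence.} Fix $u_1\in(q_+,1)$ with $2(1-u_1)<\eta^2$. Then fix $\bar r\in(u_1,1)$ close to $1$. For $u\in[0,u_1]$ take $s=s(u)$, $\rho=\rho(u)$ and
\[
r_{k+1}=\rho^2+\psi(u)^2\xi_s'(r_k),\qquad k<n_1 .
\]
This map is increasing, fixes $u$, and has derivative less than $1$ on $[0,u)$. Hence $r_{n_1}\uparrow u$ as $n_1\to\infty$, uniformly in $u$ by Dini's theorem. Since $\ell\ge\sqrt{de}$, these steps contribute at least $\psi(u)\xi_s'(r_{n_1-1})$ to $V$.

Continue from $r_{n_1}$ to $\bar r$ in $n-n_1$ equal steps. The function $\ell$ is nonnegative, continuous, and homogeneous in $(d,e)$, and $\ell(x,\xi''(x),1)=\frac12(\xi''\psi+1/\psi)$. So as $n\to\infty$ these steps contribute at least $\frac12\int_{r_{n_1}}^{\bar r}(\xi''\psi+1/\psi)-o(1)$, uniformly in $u$.

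Comparing with \eqref{eq:a}, we can choose $\bar r$, $n_1$ and $n$ in this order so that $V\ge a(u)-\eps/4$ for all $u\in[0,u_1]$. Now replace $(r_k)$ by its convex combination with the arithmetic progression from $r_0$ to $\bar r$, giving the latter a small weight. We obtain sequences that are continuous in $u$, have $e_k$ bounded away from $0$, and satisfy $V\ge a(u)-\eps/2$. Then \eqref{eq:dens} gives (a) for every $u$.

\emph{Step 4: continuity.} Use the same $W$ and $W_k$ for all $u$. The increments $v_i=x_{i+1}-x_i$ are orthogonal, so
\[
P_k=I-\sigma\sigma^{\sf T}-\sum_{i<k}v_iv_i^{\sf T}/|v_i|^2 .
\]
On $\cG$ the $|v_i|$ are bounded below. If $\cG$ holds for both $u$ and $u'$, then \eqref{eq:lip} and induction on $k$ bound $|x_n(u)-x_n(u')|$ by a modulus of continuity in $|u-u'|$ that does not depend on $N$. Since $|X-x_n|\le2\sqrt{1-\bar r}$, a fine enough grid gives (b).

At $u=0$ we have $s=\rho=0$, and $\sigma$ enters \eqref{eq:iter} only through $P_k$. Let $x_k^\circ$ be the iterates obtained by leaving $\sigma$ out of the span. They are independent of $\sigma$ given $H$. By \eqref{eq:RS} and the same induction, $|x_k-x_k^\circ|\to0$ in probability. Then $X^\circ=x_n^\circ/|x_n^\circ|$ satisfies (c).
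\end{proof}

\section{Slow observables}\label{sec:slow}

An \emph{observable} is a Lipschitz map $m$ from $\S$ to the unit ball of $\R^N$. It may depend on $H$ and on further randomness independent of everything above. Fix $q_1\in(\underline q,q_-)$ and define the set of \emph{trapped} points
\[
\cT(m)=\{x\in\S:\ |m(x)|\ge\underline q,\ \ip{m(x)}x\ge\sqrt{q_1}\,|m(x)|\}.
\]

\begin{proposition}\label{prop:trap}
Let $\gamma>0$ and let $m=m_N$ be observables.
\begin{enumerate}
\item[(i)] If $\P(\cE(m)\le e^{-N(\DA+\gamma)})\to1$, then $\P(\sigma\in\cT(m))\to0$.
\item[(ii)] Suppose $\P(\cE(m)\le e^{-\gamma N})\to1$ and $\P(\sigma\in\cT(m))\to1$. Let $\cS\subseteq\S$ be determined by $H$, with $\E\mu(\cS^c)\le e^{-\gamma N}$. Then for every $\eps'>0$, with probability tending to $1$,
\[
\mu\{x\in\cS:\ip x\sigma\ge q_+-\eps'\}\ge e^{-N(\Sigma+\eps')}.
\]
\end{enumerate}
\end{proposition}

Part (i) is the escape from the cluster. Part (ii) says that typical points already carry the full free energy of their cluster, which we need for the sharp lower bound. To join consecutive points of the path, we smooth with the Markov kernel $K(x,\de y)\propto e^{N\kappa\ip xy}\mu_0(\de y)$.

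\begin{lemma}\label{lem:K}
For $\eps>0$ and $\kappa$ large enough, the following hold on the event \eqref{eq:lip} for large $N$, all $\varphi\ge0$ and all Lipschitz $h$:
\begin{align}
\int K\varphi\,\de\mu&\le e^{\eps N}\int\varphi\,\de\mu,\label{eq:K1}\\
\iint|h(x)-h(y)|^2K(x,\de y)\mu(\de x)&\le\pi^2e^{\eps N}\cE(h),\label{eq:K2}\\
|Kh(x)-Kh(x')|^2&\le\pi^2e^{2N\kappa|x-x'|}\,K(|\nabla h|^2)(x).\label{eq:K3}
\end{align}
\end{lemma}

\begin{proof}
By Laplace's method, $\int e^{C_0N|x-y|}K(x,\de y)\le e^{\eps N}$ for large $\kappa$. The density of $K$ is symmetric and $H$ is $C_0N$-Lipschitz, so \eqref{eq:K1} follows.

For \eqref{eq:K2}, integrate $\nabla h$ along the geodesic from $x$ to $y$. Under $\mu_0(\de x)K(x,\de y)$, the point $x'$ at a given fraction of this geodesic is uniform and independent of $|x-y|$. Moreover $H(x)\le H(x')+C_0N|x-y|$.

For \eqref{eq:K3}, let $O_\theta$, $0\le\theta\le\theta_1$, be the planar rotations taking $x$ to $x'$, with $\theta_1\le\min\{\pi,2|x-x'|\}$. We have $Kh(O_\theta x)=\int h(O_\theta y)K(x,\de y)$, whose derivative in $\theta$ is at most $K|\nabla h|(O_\theta x)$. Now apply Jensen's inequality and $K(O_\theta x,\cdot)\le e^{N\kappa\theta_1}K(x,\cdot)$.
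\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trap}]
In case (i) take $u_\circ=0$ and $\Delta_\circ=\DA$. In case (ii) take $u_\circ=q_+$ and $\Delta_\circ=0$. Choose $\eps$ small compared with $\gamma$, $\Sigma$ and $\eps'$. Then choose $\kappa$ large, and then $\eta\le\eps/(2\kappa)$. Take the path of Proposition~\ref{prop:path}. By Lemma~\ref{lem:A}, $\Phi_{s_j}-a(u_j)\le\Delta_\circ$ for all $j$. We condition on $H$ and $m$, and assume \eqref{eq:lip}, $|N^{-1}\log Z_N-\xi(1)/2|\le\eps$ and $\cE(m)\le e^{-N(\Delta_\circ+\gamma)}$.

\emph{Level sets are small.} Let $\mathcal R_s$ be the set of $x$ such that $\omega_s\{y:\ip xy\ge\underline q\}\le e^{N(\Phi_s+\eps)}$. It is determined by $(H,Y_s)$. By Lemma~\ref{lem:FP} and \eqref{eq:max}, the event $\sigma\in\mathcal R_s$ is overwhelming.

For $v\in\R^N$ let $\cT_v=\{x\in\cT(m):|m(x)-v|\le\theta\}$. We fix $\theta>0$, depending only on $\underline q$ and $q_1$, so that $\ip x{v/|v|}\ge\sqrt{\underline q+\theta}$ on $\cT_v$. Two independent samples from any probability measure on $\cT_v$ then have mean overlap at least $\underline q+\theta$. So their overlap is at least $\underline q$ with probability at least $\theta$. Applying this to $\omega_s$ conditioned on $\cT_v\cap\mathcal R_s$, and using the definition of $\mathcal R_s$, gives
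\begin{equation}\label{eq:mass}
\sup_v\omega_s(\cT_v\cap\mathcal R_s)\le\theta^{-1}e^{N(\Phi_s+\eps)} .
\end{equation}

\emph{Congestion.} Let $y_j\sim K(X_j,\cdot)$ and $\cG_j'=\cG_j\cap\{\sigma\in\mathcal R_{s_j}\}$. We claim that for all $\varphi\ge0$,
\begin{equation}\label{eq:cong}
\E\big[\varphi(y_j)\one\{\sigma\in\cT_{m(y_j)}\}\one_{\cG_j'}\,\big|\,H,m\big]\le\theta^{-1}e^{N(\Delta_\circ+3\eps)}\int\varphi\,\de\mu .
\end{equation}
The law $\pi(\de Y\mid\sigma)$ of $Y_s$ has density $e^{\ip Y\sigma-Ns/2}$ with respect to a law that does not depend on $\sigma$. Hence
\[
\mu(\de\sigma)\,\pi(\de Y\mid\sigma)\,\omega_s(\de x)=\mu(\de x)\,\pi(\de Y\mid x)\,\omega_s(\de\sigma).
\]
Apply Proposition~\ref{prop:path}(a) and then this identity. Integrate over $\sigma$ using \eqref{eq:mass}, and then over $Y$. The result is at most $\theta^{-1}e^{N(\Phi_{s_j}-a(u_j)+2\eps)}\int K\varphi\,\de\mu$, and \eqref{eq:K1} gives \eqref{eq:cong}.

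\emph{The observable is constant along the path.} Let $h(y)=(1-|m(y)-m(\sigma)|/\theta)_+$. Then $|\nabla h|\le\theta^{-1}|\nabla m|$, and when $\sigma\in\cT(m)$,
\[
|\nabla h(y)|^2\le\theta^{-2}|\nabla m(y)|^2\,\one\{\sigma\in\cT_{m(y)}\}\quad\text{for a.e. }y.
\]
By \eqref{eq:K2}, $Kh(\sigma)\to1$ in probability. By \eqref{eq:K3} and \eqref{eq:K1}, $Kh(X_1)-Kh(\sigma)\to0$ in probability. Next use \eqref{eq:K3} and \eqref{eq:cong} with $\varphi=|\nabla m|^2$:
\[
\E\big[|Kh(X_{j+1})-Kh(X_j)|^2;\ \sigma\in\cT(m),\ \cG_j',\ |X_{j+1}-X_j|\le\eta\,\big|\,H,m\big]\le\pi^2\theta^{-3}e^{N(4\eps-\gamma)} .
\]
Since $J$ does not depend on $N$, we conclude that $(1-Kh(X_J))\one\{\sigma\in\cT(m)\}\to0$ in probability.

\emph{Proof of (i).} One more step of the same kind replaces $X_J$ by $X^\circ$. On the other hand, $X^\circ$ is independent of $\sigma$ given $(H,m)$. So \eqref{eq:mass} gives
\[
\E\big[Kh(X^\circ);\ \sigma\in\cT(m)\cap\mathcal R_0\mid H,m\big]\le\sup_v\mu(\cT_v\cap\mathcal R_0)\le\theta^{-1}e^{-N(\Sigma-2\eps)}\to0 .
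\]
These two facts force $\P(\sigma\in\cT(m))\to0$.

\emph{Proof of (ii).} With probability tending to $1$ we have $h(y_J)>0$, and so $\sigma\in\cT_{m(y_J)}$. By \eqref{eq:cong} with $\varphi=\one_{\cS^c}$, it follows that $\P(y_J\in\cS)\to1$. For large $\kappa$ we also have $\P(\ip{y_J}\sigma\ge q_+-\eps')\to1$. Finally, by Proposition~\ref{prop:path}(a) and \eqref{eq:K1}, the law of $y_J$ on $\cG_J$ given $(H,\sigma)$ is at most $e^{N(\Sigma+3\eps)}\mu$. Since $3\eps<\eps'$, the claim follows.
\end{proof}

We now show that plateaus of the correlation satisfy the cavity equation. To make overlaps concentrate we reveal a bounded amount of information about $\sigma$, as in the pinning lemma of \cite{Mon08}.

For an integer $n\ge0$, let $Y$ be the sum of $n$ observations $\sigma+\zeta_i$, with independent $\zeta_i\sim\mathcal N(0,I)$. Given $(H,Y)$, the law of $\sigma$ is $\mu_Y\propto e^{\ip Y\cdot}\mu$. Let
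\[
L_Y=\Delta_\S+\nabla(H+\ip Y\cdot)\cdot\nabla,\qquad G=(1-TL_Y)^{-1}.
\]
The resolvent $G$ is a Markov kernel, reversible for $\mu_Y$. Draw $\tau\sim G(\sigma,\cdot)$, and put
\[
U_k(x)=\int y^{\otimes k}G(x,\de y),\qquad m=U_1,\qquad Q=|m(\sigma)|^2 .
\]
Below, $\approx$ means that the difference tends to $0$ in $L^1$ as $N\to\infty$ and then $M\to\infty$.

\begin{proposition}\label{prop:plateau}
Suppose $NT_N^-\to\infty$ and $T_N^+/T_N^-\to\infty$, and let $M\in\mathbb N$. One can choose deterministic $T\in[T_N^-,T_N^+]$ and $n<M$ so that the following hold.
\begin{enumerate}
\item[(a)] $\ip\sigma\tau\approx\ip{m(\sigma)}\sigma\approx Q$. Moreover $\ip{w(\sigma)}{\sigma-m(\sigma)}\approx0$ for any observable $w$ determined by $H$ with $T\,\E\cE(w)\to0$.
\item[(b)] $\E[Q-(1-Q)\xi'(Q)]\approx0$.
\item[(c)] $\E\ip{\sigma_0}{\sigma_t}^2\le\E\ip\sigma\tau^2$ for all $t\ge NT_N^+$.
\end{enumerate}
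\end{proposition}

\begin{proof}
The map $U_k$ minimizes $\int(|U-x^{\otimes k}|^2+T|\nabla U|^2)\de\mu_Y$. In particular $T\int|\nabla U_k|^2\de\mu_Y\le1$. The expected minimum is
\[
D_k(n,T)=1-\E\ip\sigma\tau^k\in[0,1].
\]
It is nonincreasing in $n$, because a minimizer that uses fewer observations is a valid competitor. Together with the spectral inequality $e^{-x}\le(1+x)^{-1}$, this proves (c).

By the spectral theorem, $T\partial_TD_k=T\,\E|\nabla U_k(\sigma)|^2$. Integrating in $\log T$, we can choose $T\in[T_N^-,T_N^+]$ such that
\begin{equation}\label{eq:diss}
T\,\E\big(|\nabla U_1(\sigma)|^2+|\nabla U_2(\sigma)|^2\big)\to0\qquad\text{for all }n<M .
\end{equation}
For any $w$ determined by $(H,Y)$, the spectral theorem also gives
\begin{equation}\label{eq:slow}
\E|w(\sigma)-w(\tau)|^2\le2T\,\E|\nabla w(\sigma)|^2 .
\end{equation}

\emph{Proof of (a).} Let $\Gamma=U_2-m^{\otimes2}$, so that $\Gamma\succeq0$ and ${\rm tr}\,\Gamma\le1$. Given $(H,Y,\tau)$, the point $\sigma$ has mean $m(\tau)$ and covariance $\Gamma(\tau)$. Put $e=\sigma-m(\sigma)$. By \eqref{eq:diss} and \eqref{eq:slow},
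\[
\E\ip e{\Gamma(\sigma)e}=\E|\Gamma(\sigma)|^2+o(1).
\]
Given one more observation $Y'=\sigma+\zeta$, consider the competitor $\tilde U(x)=m(x)+\frac12\Gamma(x)(Y'-m(x))$. By \eqref{eq:diss}, $T\,\E|\nabla\tilde U(\sigma)|^2\to0$. Since $\Gamma^2\preceq\Gamma$,
\[
\E|\tilde U(\sigma)-\sigma|^2\le\E|e|^2-\tfrac34\E\ip e{\Gamma(\sigma)e}+\tfrac14\E|\Gamma(\sigma)|^2 .
\]
Hence $D_1(n+1,T)\le D_1(n,T)-\frac12\E|\Gamma(\sigma)|^2+o(1)$. Summing over $n$, we can choose $n<M$ with $\E|\Gamma(\sigma)|^2\le2/M+o(1)$.

For this $n$ we have $\ip v{\sigma-m(\tau)}\approx0$ for every bounded $v$ determined by $(H,Y,\tau)$. Take $v=m(\tau)$, $v=\tau$ and $v=w(\tau)$. Then (a) follows from \eqref{eq:slow} and the exchangeability of $\sigma$ and $\tau$.

\emph{Proof of (b).} We compute $\mathcal I=N^{-1}\E\ip{\nabla H(\sigma)}{m(\sigma)}$ in two ways. The tangential part of $m$ has divergence $-(N-1)\ip{m(x)}x+O(\sqrt N|\nabla m|)$. Integrate by parts under $\mu_Y$, using $\E|Y|=O(\sqrt N)$ and $NT\to\infty$. This gives
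\[
\mathcal I=\E\ip{m(\sigma)}\sigma+o(1)\approx\E Q .
\]

Now integrate by parts in the Gaussian couplings. The relevant covariance is
\[
V^x(y):=N^{-1}\E[\nabla H(x)\,H(y)]=\xi'(\ip xy)\,(y-\ip xy\,x).
\]
The derivative of the density $e^{H(\sigma)}/Z_N$ contributes $o(1)$, because $V^\sigma(\sigma)=0$ and because of \eqref{eq:RS}. Since $(1-TL_Y)m=x$, the derivative of $m$ when $H$ moves in a direction $f$ is $T\,G(\nabla f\cdot\nabla m)$. For fixed $N$ this is bounded in $L^2(\mu_Y)$, which justifies the integration by parts. Writing $\bar V(y,y')=\int V^x(y)G(y',\de x)$, we obtain
\[
\mathcal I=T\,\E\sum_i\nabla V_i^\sigma(\tau)\cdot\nabla m_i(\tau)+o(1)=T\,\E\sum_i\nabla_1\bar V_i(\tau,\tau)\cdot\nabla m_i(\tau)+o(1).
\]
Explicitly,
\[
\bar V(y,y')=\beta^2\sum_kk\gamma_k^2\Big(\ip{U_{k-1}(y')}{y^{\otimes(k-1)}}\,y-U_{k+1}(y')[y^{\otimes k}]\Big).
\]
So $T\,\E|\nabla_2\bar V(\tau,\tau)|^2=O(1)$. By \eqref{eq:diss} and Cauchy--Schwarz, we may replace $\nabla_1\bar V$ by the full gradient of $y\mapsto\bar V(y,y)$. Integrating by parts under $\mu_Y$ and using $-TL_Ym=x-m$, we get
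\[
\mathcal I=\E\ip{V^\sigma(\tau)}{\tau-m(\tau)}+o(1)=\E\,\xi'(R)\big[1-R^2-\ip{m(\tau)}\tau+R\ip{m(\tau)}\sigma\big]+o(1),
\]
where $R=\ip\sigma\tau$. By (a), the right side is $\approx\E(1-Q)\xi'(Q)$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We first construct an observable that remembers the cluster for some exponentially long time. We then improve the rate to $\DF$.

\begin{lemma}\label{lem:w}
For every $\theta>0$ there are $c>0$ and an observable $w$ determined by $H$ such that $\E\cE(w)\le e^{-cN}$ for large $N$ and, with probability tending to $1$,
\[
\ip{w(\sigma)}\sigma\ge q_+-2\theta,\qquad |w(\sigma)|^2\le q_++\theta .
\]
\end{lemma}

\begin{proof}
We may assume $\theta<(q_+-q_-)/2$. Take a smooth $\vartheta\le0$ that equals $-2\Sigma$ on $[-1,q_-]$ and vanishes on $[(q_-+q_+)/2,1]$. Then $F+\vartheta$ is uniquely maximized at $q_+$. Define
\[
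\nu_{x,s}(\de y)\propto\exp\big(H(y)+N\sqrt s\ip Wy+N\vartheta(\ip xy)\big)\mu_0(\de y),\qquad
w(x)=\frac1S\int_0^S\E_W\!\int y\,\nu_{x,s}(\de y)\,\de s .
\]
By Lemma~\ref{lem:FP}, on an overwhelming event $\nu_{\sigma,0}$ gives exponentially small mass to $\{y:|\ip y\sigma-q_+|>\theta\}$. When $|W|\le2$ we have $\nu_{\sigma,s}\le e^{4\sqrt sN}\nu_{\sigma,0}$. So the same holds for all $s\le S$ if $S$ is small, which gives the bound on $\ip{w(\sigma)}\sigma$. It also gives the bound on $\E\cE(w)$, because $|\nabla w(x)|$ is at most $2N$ times the average of $|\vartheta'(\ip xy)|$ under these measures.

Let $\Psi(s)$ be $N^{-1}\E_W$ of the logarithm of the normalizing constant of $\nu_{\sigma,s}$. Gaussian integration by parts gives $2\Psi'(s)=1-\E_W|\int y\,\de\nu_{\sigma,s}|^2$. By Jensen's inequality,
\[
|w(\sigma)|^2\le1-\frac2S\big(\Psi(S)-\Psi(0)\big).
\]
We have $\Psi(0)\to\Phi$ in probability. Restrict the integral to a thin band around $q_S$ and use Lemmas~\ref{lem:FP} and~\ref{lem:A}, with Gaussian concentration in $W$. This gives
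\[
\Psi(S)+o_\P(1)\ge\Phi_S-Sq_S\ge B_S(q_+)-Sq_S=\Phi+\tfrac S2(1+q_+)-Sq_S .
\]
So $|w(\sigma)|^2\le2q_S-q_++o_\P(1)$, and $q_S\to q_+$ as $S\to0$.
\end{proof}

\begin{lemma}\label{lem:lower}
If $\limsup N^{-1}\log t_N<\DF$, then $\liminf\E\ip{\sigma_0}{\sigma_{t_N}}\ge q_+$.
\end{lemma}

\begin{proof}
Let $\rho_1\in(\rho_0,q_+)$ minimize $F$ on $[\rho_0,q_+]$. Then $F<\Phi$ on $[\rho_1,1]\setminus\{q_+\}$. Choose $\theta$, then $\eps$, then $\eta$ small. Let $\cS$ be the set of $y\in\S$ such that
\begin{align}
\mu\{x:\ip xy\ge\rho_1\}&\le e^{-N(\Sigma-\eps)},\label{eq:S1}\\
\mu\{x:\ip xy\ge\rho_1,\ |\ip xy-q_+|\ge\theta\}&\le e^{-N(\Sigma+5\eps)},\label{eq:S2}\\
\mu\{x:\rho_1\le\ip xy\le\rho_1+\eta\}&\le e^{-N(\Sigma+\DF-\eps)} .\label{eq:S3}
\end{align}
By Lemma~\ref{lem:FP}, $\E\mu(\cS^c)$ is exponentially small. Let $\chi$ be the square of the piecewise linear function that rises from $0$ at $\rho_1$ to $1$ at $\rho_1+\eta$. With $n_0=e^{-N(\Sigma+\eps)}$, set
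\[
n(x)=\int_{\cS}\chi(\ip xy)\mu(\de y),\qquad v(x)=\frac{\int_{\cS}y\,\chi(\ip xy)\mu(\de y)}{\max\{n(x),n_0\}} .
\]

\emph{Overlap with $\sigma$.} For small $\theta$, the observable of Lemma~\ref{lem:w} satisfies the hypotheses of Proposition~\ref{prop:trap}(ii). Hence $\P(n(\sigma)\ge n_0)\to1$. Applying \eqref{eq:S2} at $y=\sigma$ gives
\[
\E\ip{v(\sigma)}\sigma\ge q_+-\theta-o(1).
\]

\emph{Norm.} Expanding the square,
\[
|v(x)|^2\le q_++\theta+n_0^{-2}\int_{\cS}\chi(\ip xy)\,\mu\{y':\ip y{y'}\ge q_++\theta\}\,\mu(\de y).
\]
Integrating over $x$ and using \eqref{eq:S1} and \eqref{eq:S2} gives $\int|v|^2\de\mu\le q_++\theta+e^{-2\eps N}$.

\emph{Dirichlet energy.} Since $\chi'^2\le4\eta^{-2}\chi\one_{[\rho_1,\rho_1+\eta]}$, Cauchy--Schwarz gives
\[
|\nabla v(x)|^2\le\frac{4\big(\int_{\cS}|\chi'(\ip xy)|\,\mu(\de y)\big)^2}{\max\{n(x),n_0\}^2}\le\frac{16}{\eta^2n_0}\,\mu\{y\in\cS:\rho_1\le\ip xy\le\rho_1+\eta\}.
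\]
By \eqref{eq:S3}, $\cE(v)\le16\eta^{-2}e^{-N(\DF-2\eps)}$. So $t_N\cE(v)\to0$ if $\eps$ is small.

Let $\mathsf P_t$ be the Langevin semigroup. Then $\|\mathsf P_{t_N/2}v-v\|_{L^2(\mu)}\to0$. By reversibility and Cauchy--Schwarz,
\[
\E\ip{\sigma_0}{\sigma_{t_N}}=\E\|\mathsf P_{t_N/2}x\|_{L^2(\mu)}^2\ge\frac{\big(\E\ip{\mathsf P_{t_N/2}v(\sigma)}\sigma\big)^2}{\E|v(\sigma)|^2}\ge\frac{(q_+-\theta)^2}{q_++\theta}-o(1).
\]
Let $\theta\to0$.
\end{proof}

We can now prove the main theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The plateau.} Apply Proposition~\ref{prop:plateau} with $NT_N^+=\min\{t_N,N\}$ and $NT_N^-=(NT_N^+)^{1/2}$. For $w$ as in Lemma~\ref{lem:w}, part (a) gives $\ip{w(\sigma)}{m(\sigma)}\approx\ip{w(\sigma)}\sigma$. By Cauchy--Schwarz, and since $\theta$ is arbitrary, $(q_+-Q)_+\approx0$.

On $[q_+,1]$ we have $x-(1-x)\xi'(x)\ge c(x-q_+)$. So part (b) gives $Q\approx q_+$. By (a) and (c), $\limsup\E\ip{\sigma_0}{\sigma_{t_N}}^2\le q_+^2$. With Lemma~\ref{lem:lower}, this gives $\ip{\sigma_0}{\sigma_{t_N}}\to q_+$ in $L^2$.

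\emph{Decorrelation.} Suppose $t_N\ge e^{N(\DA+4\gamma)}$ for large $N$. Apply Proposition~\ref{prop:plateau} with $T_N^-=e^{N(\DA+2\gamma)}$ and $T_N^+=e^{N(\DA+3\gamma)}$.

The map $m$ depends on $\sigma$ through $Y$, so we first replace $Y$ by an independent $Y^0\sim\mathcal N(0,nI)$. On the event $|Y^0|\le2\sqrt{MN}$ we have $\mu\le e^{4\sqrt{MN}}\mu_{Y^0}$, and hence $\cE(m)\le e^{4\sqrt{MN}}/T$. By Proposition~\ref{prop:trap}(i), the event $\sigma\in\cT(m)$ then has vanishing probability. The law of $(H,\sigma,Y)$ has density $e^{\ip Y\sigma-n/2}$ with respect to that of $(H,\sigma,Y^0)$, and this density has second moment at most $e^M$. So $\P(\sigma\in\cT(m))\to0$ for the true $Y$ as well, for each fixed $M$.

Fix $q_2\in(q_1,q_-)$. Since $\ip{m(\sigma)}\sigma\approx Q$, it follows that $\P(Q\ge q_2)\approx0$. On $[0,q_2]$ we have $x-(1-x)\xi'(x)\ge cx$, because $g>0$ on $(0,q_-)$ and $g'(0)>0$. So part (b) gives $Q\approx0$, and (a) and (c) give $\E\ip{\sigma_0}{\sigma_{t_N}}^2\to0$.
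\end{proof}

\section{Comparing the two barriers}

For $0<\rho\le q_+$ write $u=u(\rho)$ and $z=\rho^2/u$. By \eqref{eq:A}, $\rho^2/\psi(u)^2=\xi'(u)z/(1-z)$. Therefore
\begin{equation}\label{eq:Aprime}
A'(\rho)=-\frac{\xi'(u)}{\xi'(\rho)+\rho/\psi(u)}\,\big[g(z)+D\big],\qquad D:=\xi'(z)-\frac{\xi'(\rho)^2}{\xi'(u)} .
\end{equation}
The function $\log\xi'$ is convex in $\log x$, and strictly so unless the mixture is pure. Hence $D\ge0$, with equality only if $u=\rho$ or the mixture is pure.

\begin{proof}[Proof of Theorem~\ref{thm:exact}(i)]
By Lemma~\ref{lem:A}, $F=A$ on $[\rho_*,q_+]$. It remains to show that $A<\Phi$ on $[\rho_*,q_+)$, for then $\rho_*>\rho_0$. This holds on $[q_-,q_+)$ because $A\le B_0$, and hence also at $\rho_*$. So it suffices to treat a critical point $\rho\in(\rho_*,q_-)$ of $A$.

Concavity of $\psi$ forces $u\ge b_-$. By \eqref{eq:Aprime}, $g(z)\le0$, so $z\in[q_-,q_+]$ and $u<\rho<z$. For $x\in[u,z]$ put
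\[
c(x)=\sqrt{(1-z)x/\xi'(x)},\qquad \Upsilon(x)=\xi(\sqrt{xz})+c(x)\xi'(x).
\]
Then $c(u)=\psi(u)$ and
\[
\Upsilon'(x)=\frac12\Big(c\,\xi''+\frac1c\Big)+\frac12\sqrt{\frac zx}\Big(\xi'(\sqrt{xz})-\frac{\sqrt{xz}}c\Big).
\]
The last bracket has the sign of $\xi'(\sqrt{xz})^2/\xi'(x)-z/(1-z)$. This quantity vanishes at $x=u$ and is nondecreasing by log-convexity, so the bracket is nonnegative.

Moreover $c\,\xi''+1/c\ge\psi\xi''+1/\psi$. For $x\le b_+$ this is the AM--GM inequality. For $b_+<x<z$ it holds strictly, because $g(x)\le0$ gives $c<1-x=\psi$. Inserting these bounds in \eqref{eq:a},
\[
A(\rho)\le\Upsilon(z)+\tfrac12\log(1-z)+\tfrac12\int_z^1(1-x)\xi''(x)\,\de x\le B_0(z)\le\Phi .
\]
The middle step uses $\sqrt{z(1-z)\xi'(z)}\le\frac12(z+(1-z)\xi'(z))$. The last inequality is strict if $z<q_+$, and the first is strict if $z=q_+$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}(ii)]
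We start with a power series and truncate it at the end. Let $y=x/(1-x)$, $L=100$, and
\[
\mathsf G=1-(1-x)^L+4(y-x),\qquad \mathsf k=\frac{\de\mathsf G}{\de y}=L(1-x)^{L+1}+4-4(1-x)^2 .
\]
Define $\xi_0'=y-\eta\mathsf G$, whose Taylor coefficients of positive degree are positive for small $\eta$. Write $\beta^{-2}=1-\eta e$. Then
\[
g=\beta^2\eta(\mathsf G-ey),\qquad (1-x)^2\xi''=\frac{1-\eta\mathsf k}{1-\eta e}.
\]

\emph{The shattered phase.} At $e=7/2$ we have $\xi''(0)<1$ and
\[
\int_0^{3/4}(\mathsf G-ey)\,\de x\le\int_0^{3/4}(1-4x+y/2)\,\de x=\log2-\tfrac34<0 .
\]
So the shattered phase is nonempty, and it lies within $0<e<7/2$. The function $\mathsf k$ has a single critical point in $[0,1)$, a nondegenerate minimum, and $\mathsf k>7/2$ on $[2/3,1]$. So the mixture is regular there, with $b_+<2/3$. Also $\mathsf G-ey\ge1-(1-x)^L-4x\ge x/2$ on $[0,1/5]$, so $q_->1/5$.

\emph{The minimizer.} For $u\le1/6$ we have $z=1-\psi(u)^2\xi'(u)/u=u+O(\eta)<q_-$. So $A'<0$ at the corresponding $\rho$, by \eqref{eq:Aprime}. Hence $u(\rho_*)\ge1/6$.

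\emph{Concavity.} For any $\Psi$, the second derivative in $x$ of $(1-x)\Psi(y)$ is $(1-x)^{-3}\Psi''(y)$. We have $\xi_0''^{-1/2}=(1-x)(1-\eta\mathsf k)^{-1/2}$ and
\[
\frac{\de^2\mathsf k}{\de y^2}=(1-x)^4\big[L(L+1)(L+2)(1-x)^{L-1}-24\big]<0\quad\text{on }[1/6,3/4].
\]
So for small $\eta$, the function $\xi''^{-1/2}$ has negative second derivative on $[1/6,3/4]$. Since $b_+<2/3$, $\psi$ is concave on $[1/6,1]$.

Now fix $\eta$. The properties used on $[0,3/4]$ are stable, uniformly in $e\in[0,7/2]$, under perturbations of the mixture that are small in $C^4[0,3/4]$. On $[3/4,1]$ we only used that $(1-x)^2\xi''$ stays strictly below $1$, and truncation decreases this function. So all the properties hold for a truncation of high degree and for all nearby mixtures of that degree. Part (i) applies to each of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:critical}]
Put $\bar q=1-q$. At $\delta=0$ we have $g\ge0$ and
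\[
\xi'(q)=q/\bar q,\qquad \xi''(q)=\bar q^{-2},\qquad \xi'''(q)=2\lambda\bar q^{-3}.
\]
Thus $g''(q)=2(1-\lambda)\bar q^{-3}$, and the second derivative of $\log\xi'$ in $\log x$ at $q$ is $(2\lambda-1)q\bar q^{-2}$. This gives the stated range of $\lambda$. For small $\delta>0$,
\[
q_\pm=q\pm x_\delta+O(\delta),\quad x_\delta=\bar q\sqrt{\frac{q\delta}{1-\lambda}},\qquad b_+=q+O(\delta),\qquad \Phi-B_0(q_-)\ge c\,\delta^{3/2},
\]
while $b_-$ stays a fixed distance below $q$.

We first bound $F-A$. For $u\le b_+$ near $q$, let $\phi$ be obtained from $\psi(\cdot\vee u)$ by replacing it with its chord on $[u,b_+]$. The chord has slope in $[-1,0]$, so $\phi$ is admissible. On $[u,b_+]$ we have $\psi=\xi''^{-1/2}$, which is smooth. Hence
\begin{equation}\label{eq:chord}
0\le F(\rho)-A(\rho)\le\frac12\int_u^{b_+}\frac{(\phi-\psi)^2}{\phi\psi^2}\,\de x\le C(b_+-u)^5 .
\end{equation}

\emph{Part (i).} At $\delta=0$, the bracket in \eqref{eq:Aprime} vanishes only if $z=q$ and $u=\rho$. So the function defined by \eqref{eq:a} is then strictly decreasing on $[0,q]$. By continuity, $\rho_*\to q$ as $\delta\to0$.

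Write $\rho=q+x$ and $u=q+v$. Since $\psi(u)=\bar q-\max\{v,\lambda v\}+O(v^2+\delta)$, equation \eqref{eq:A} gives
\[
x=\max\{v,\lambda v\}+O(v^2+\delta),\qquad z=q+2x-v+O(x^2+\delta).
\]
Up to errors $O(|x|^3+\delta^{3/2})$,
\[
g(z)=\frac{1-\lambda}{\bar q^3}(2x-v)^2-\frac{q\delta}{\bar q},\qquad D=\frac{2\lambda-1}{\bar q^3}(x-v)^2 .
\]
The fraction in \eqref{eq:Aprime} is $\frac12+O(|x|+\delta)$. With $\alpha^2=(2\lambda-1)/\lambda\in(0,1)$, we get
\[
A'(q+x)=\frac{1-\lambda}{2\bar q^3}\Big(x_\delta^2-x^2\one_{x>0}-\alpha^2x^2\one_{x<0}\Big)+O(|x|^3+\delta^{3/2}).
\]
Therefore $\rho_*=q-x_\delta/\alpha+O(\delta)$, and integrating gives
\[
\DA=\frac{1-\lambda}{3\bar q^3}\,x_\delta^3\Big(1+\frac1\alpha\Big)+O(\delta^2),
\]
which is the stated formula.

On $[\rho_*,q_-]$ the expansion gives $A\le B_0(q_-)+O(\delta^2)$, and \eqref{eq:chord} gives $F\le A+O(\delta^{5/2})$. Thus $F<\Phi$ on $[\rho_*,q_+)$, and $\DF\ge\Phi-F(\rho_*)\ge\DA-O(\delta^{5/2})$. The additional condition says that $\xi''^{-1/2}$ has negative second derivative at $q$. Then $\psi$ is concave on $[u(\rho_*),1]$ for small $\delta$, and Theorem~\ref{thm:exact}(i) applies.

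\emph{Part (ii).} Now $D=0$ and $-g\le\delta\xi'$. So \eqref{eq:Aprime} gives $A'\le\delta\xi'$, and $\DA\le\delta\,\xi(1)$.

For $u\in[b_-,b_+]$ we have $z=(p-2)/(p-1)=q$, so $g(z)=-q\delta/\bar q$. Hence $A'\ge c\delta$ on an interval of fixed length ending at $q_-$. Together with \eqref{eq:chord}, this gives for small $l\ge0$
\[
F(q_--l)\le\Phi-c\delta(\sqrt\delta+l)+C(\sqrt\delta+l)^5 .
\]
For a small $c'>0$, the right side is below $\Phi$ for all $l\le c'\delta^{1/4}$. Taking $l=c'\delta^{1/4}$ gives the lower bound on $\DF$.
\end{proof}

\begin{remark}\label{rem:example}
Let $\xi_0=x^3+\frac12x^{11}$. The derivative of $(1-x)^2\xi_0''$ has the sign of $6-18x+495x^8-605x^9$. This polynomial is decreasing on $[0,0.58]$ and negative on $[0.4,1]$, so the mixture is regular. The point $q$ solves $6-12x+99x^8-110x^9=0$ and lies in $(0.51,0.52)$, so $\lambda<1$. On that interval
\[
2\xi_0''\xi_0''''-3\xi_0'''^2=-108+29700x^8-299475x^{16}>0 .
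\]
So for all $\beta>\beta_d$ close enough to $\beta_d$, the relaxation time of this model is $e^{N\DF+o(N)}$.
\end{remark}

\end{document}
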